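# Overfitting in Balanced Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced policy learning scores each candidate policy using its own nonnegative weights, chosen to minimize a worst-case mean square error. We ask whether this family of weights can be more complex than the policy class that indexes it. It can, by a polynomial factor, and we determine the resulting worst-case regret up to constants. For classes of Rademacher complexity $r\gtrsim n^{-1/2}$ the regret is $\sqrt r$. For deterministic classes it is $r^{2/3}\log^{1/6}(1/r)$, and for classes of VC dimension $V$ it is $\sqrt{V\log(n/V)/n}$. The published bound $O_p(r+n^{-1/2})$ is therefore false, even for a fixed distribution on the line and a well-specified Gaussian kernel. The loss comes entirely from noise, since the bias is $O_p(n^{-1/2})$ for *all* policies simultaneously. We also prove that nearly optimal nonnegative weights can be selected as an $O_p(\log n)$-Lipschitz function of the policy, without knowing the propensities or the class. This recovers the published rate up to logarithms.

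## 1 Introduction

Inverse propensity weights are linear in the policy being evaluated, so a simple policy class gives a simple family of estimators. Kallus [1] proposed instead to solve a quadratic program for each policy, finding weights that balance the data against it, and then to select the policy with the best estimate. Each estimate is then minimax among estimators with simplex weights. The program, however, says nothing about how the estimates of *different* policies relate. Two nearly identical policies may receive quite different weights, which gives the learner two separate chances to fit the noise.

We determine how large this effect can be and show that it is avoidable. All proofs are in Appendix A.

### 1.1 Setting, Notation, and Question

We observe iid triples $(X_i,T_i,Y_i)$, $i\in[n]$, $n\ge2$, with $T_i\in[m]$ and cost $Y_i=Y_i(T_i)$. Let $\varphi_t(x)=\mathbb P(T=t\mid X=x)$, $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$, and $\epsilon_i=Y_i-\mu_{T_i}(X_i)$. Let $\mathcal H$ be the Hilbert direct sum of the reproducing kernel Hilbert spaces (RKHSs) of kernels $\mathcal K_1,\dots,\mathcal K_m$. The following holds throughout.

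**Assumption 1.** For all $t$, $Y(t)$ is independent of $T$ given $X$, $\varphi_t\ge1/\alpha$, and $\mathcal K_t(x,x)\le1$. Also $\|\mu\|_{\mathcal H}\le1$ and $|\epsilon_i|\le1$.

A policy $\pi$ maps covariates to the simplex $\Delta^m$. We identify it on the sample with the vector $(\pi_t(X_i))_{i,t}\in\mathcal U=(\Delta^m)^n$. Unmarked norms are Hilbert norms. The sample and population policy effects and the regret are
$$\mathrm{SAPE}(\pi)=\tfrac1n\textstyle\sum_{i,t}\pi_t(X_i)\mu_t(X_i),\qquad \mathrm{PAPE}(\pi)=\mathbb E\sum_t\pi_t(X)\mu_t(X),$$
$$R_\Pi(\hat\pi)=\mathrm{PAPE}(\hat\pi)-\inf_{\pi\in\Pi}\mathrm{PAPE}(\pi).$$
With iid uniform signs $\xi_i$, let $\widehat{\mathfrak R}_n(\Pi)=\sum_t\mathbb E_\xi\sup_{\pi\in\Pi}\frac1n\sum_i\xi_i\pi_t(X_i)$ and $\mathfrak R_n(\Pi)=\mathbb E\widehat{\mathfrak R}_n(\Pi)$.

Let $\phi_{it}\in\mathcal H$ equal $\mathcal K_t(X_i,\cdot)$ in component $t$ and zero elsewhere. Put $\Phi W=\sum_iW_i\phi_{iT_i}$ and $\Psi u=\sum_{i,t}u_{it}\phi_{it}$. With the untuned parameters $\gamma_t=1$ and $\Lambda=I$, the objective and weights of [1] are
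$$\mathfrak E^2(W,\pi)=\frac{\|\Phi W-\Psi\pi\|^2+\|W\|^2}{n^2},\qquad W^*(\pi)=\operatorname*{argmin}_{W\in\mathcal W}\mathfrak E(W,\pi),\qquad \mathcal W=n\Delta^n.$$
Write $\hat\tau_W=\frac1n\sum_iW_iY_i$ and fix $\lambda\ge0$. The balanced learner $\hat\pi^{\rm bal}$ minimizes over $\Pi$ the criterion
$$\mathcal J(\pi)=\hat\tau_{W^*(\pi)}+\lambda\,\mathfrak E(W^*(\pi),\pi).$$
The evaluation error decomposes as
$$\hat\tau_W-\mathrm{SAPE}(\pi)=\tfrac1n\langle\mu,\Phi W-\Psi\pi\rangle+\tfrac1n\langle W,\epsilon\rangle,\tag{1}$$
and the first term is at most $\mathfrak E(W,\pi)$ in absolute value. Our question concerns the second: how well can the *set of weights* $W^*(\Pi)$ correlate with noise, given the complexity of $\Pi$?

Constants $c,C>0$ depend only on $m,\alpha,\lambda$. We assume that suprema over $\Pi$ are measurable and that the learner's minimum is attained.

### 1.2 Existing Guarantees and Related Work

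With known propensities, inverse weighting has regret $O(\mathfrak R_n(\Pi)+n^{-1/2})$, which is $O(\sqrt{V/n})$ for VC classes [3]. Athey and Wager [4] obtain the VC rate with estimated nuisances, under conditions on their accuracy. Zhang et al. [5] give a bound of this kind for propensity models fitted by balancing.

For a single target, kernel balancing and related estimators are well understood [6–9]. In particular, unconstrained balancing weights are equivalent to kernel ridge regression [6, 7].

The closest result to ours is [1, Thm. 6(a) and Cor. 7], which asserts the rate $O_p(\mathfrak R_n(\Pi)+n^{-1/2})$ for $\hat\pi^{\rm bal}$. Leete et al. [2, Thm. 3] use it to treat censored outcomes. Its proof applies McDiarmid's inequality to $\langle W^*(\pi),\epsilon\rangle$ for one policy and then uses the conclusion for all policies at once. We show that the statement itself fails. This does not affect the fixed-policy results of [1].

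Our uniform balance argument is related to the approximation of zonoids by sampling [10]. Our selection theorem uses Ball's reduction of Lipschitz problems to reversible Markov chains [11]. It also uses the Lyons–Zheng martingale decomposition in the discrete form of [12], and a variance estimate of Kipnis–Varadhan type [13].

### 1.3 A Stability-Based Account

**Where the loss arises.** Every policy can be balanced, even one chosen after seeing the data. But nonnegativity can force the optimizer to discard the very observations on which two policies differ. It then represents their difference by extrapolating from other observations, using large changes in weight. The table gives the cost. Both columns show worst-case orders, for $r\gtrsim n^{-1/2}$.

| Policy class | Inverse weighting, known $\varphi$ | Balanced learner |
|---|---|---|
| $\mathfrak R_n(\Pi)\le r$ | $O(r)$ | $\Theta(\sqrt r)$ |
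| Deterministic, $\mathfrak R_n(\Pi)\le r$ | $O(r)$ | $\Theta(r^{2/3}\log^{1/6}(1/r))$ |
| VC dimension at most $V$ | $O(\sqrt{V/n})$ | $\Theta(\sqrt{V\log(n/V)/n})$ |

**How to avoid it.** One can keep nonnegativity and give up a logarithmic factor in $\mathfrak E$, using the slack to coordinate weights across policies. Alternatively, one can allow signed weights.

## 2 Balanced Evaluation of Many Policies

### 2.1 Uniform Balance

To track total mass, let $\bar\phi_{it}=(\phi_{it},1)\in\mathcal H\oplus\mathbb R$ and define $\bar\Phi,\bar\Psi$ accordingly.

**Lemma 1.** There is $\Xi=\Xi(X_{1:n},T_{1:n})\ge0$ with $\mathbb E[\Xi^2\mid X_{1:n}]\le Cn$ such that every $u\in[0,1]^{nm}$ admits $\widetilde W(u)\in[0,\alpha]^n$ with
$$\|\widetilde W(u)\|\le\sqrt\alpha\,\|u\|,\qquad\|\bar\Phi\widetilde W(u)-\bar\Psi u\|\le\Xi .$$

**Theorem 1.** Let $Q=n\sup_{\pi\in\mathcal U}\mathfrak E(W^*(\pi),\pi)$. Then $\mathbb E[Q^2\mid X_{1:n}]\le Cn$.

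The corresponding estimate in [1] contains $\mathfrak R_n(\Pi)$. Thm. 1 needs no policy class. It covers even a policy that disagrees with every observed treatment.

### 2.2 Uniform Noise

For a weighting rule $W(\cdot)$, let $Z(W,\Pi)=\sup_{\pi\in\Pi}\frac1n|\langle W(\pi),\epsilon\rangle|$.

**Lemma 2.** Suppose that, on $X_{1:n}$, $\Pi$ is covered by $M$ balls of radius $\zeta\sqrt n$. Then
$$\mathbb E[Z(W^*,\Pi)\mid X_{1:n}]\le C\big(\sqrt{\log(2M)/n}+\zeta\big).$$
If the policies and the centers are deterministic and $0<\zeta\le1$, the last term can be replaced by $\zeta^2\sqrt{\log(e/\zeta)}$.

This bound uses a single scale. Chaining usually improves such bounds, but here the worst-case rates it gives are sharp.

## 3 Balanced Learning

### 3.1 Regret Bounds

Let $\psi(r)=r^{2/3}\log^{1/6}(e+1/r)$, with $\psi(0)=0$.

**Theorem 2.**

(a) For every $\Pi$: $\ \mathbb ER_\Pi(\hat\pi^{\rm bal})\le C(\sqrt{\mathfrak R_n(\Pi)}+n^{-1/2})$.

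(b) If $\Pi$ is deterministic: $\ \mathbb ER_\Pi(\hat\pi^{\rm bal})\le C(\psi(\mathfrak R_n(\Pi))+n^{-1/2})$.

(c) If also $m=2$ and $\Pi$ has VC dimension at most $V\in[n]$: $\ \mathbb ER_\Pi(\hat\pi^{\rm bal})\le C\sqrt{V\log(en/V)/n}$.

### 3.2 Matching Lower Bounds

In this subsection $m=2$, $\alpha=4$, and both kernels equal $\mathcal K(x,x')=e^{-\|x-x'\|^2/2}$ on $\mathbb R^k$. One construction gives all the lower bounds.

**Example 1.** Fix $n$, a mass $p\in(0,1]$, integers $k,D\ge1$, and $\rho\in(0,1/16]$. Set
$$N=pn/(8kD),\qquad\eta=N^{-1/2}.$$
Require $2^k\le\sqrt N$, and take either $\theta=1$ or $(k,\theta)=(1,\eta)$. Place centers $z_0,\dots,z_D$ at distance at least $n$ from each other and from the support of the remaining mass $1-p$.

Block $j\in[D]$ consists of the *bulk* and *key* atoms below, where $l\in[k]$ and $v\in\{1,2\}^k$. A string $s=(s_1,\dots,s_D)\in(\{1,2\}^k)^D$ defines a policy $\pi^s$ that selects one key in each block.

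| Atom | Probability | $\varphi_1$ | $\pi^s_1$ |
|---|---|---|---|
| bulk $z_j+\eta e_l$ | $N/n$ | $3/4$ | $1$ |
| bulk $z_j-\eta e_l$ | $N/n$ | $1/4$ | $1$ |
| key $z_j+\rho v/\sqrt k$ | $\sqrt{kN}/(\theta n)$ | $1/2$ | $\theta\,\mathbb I[v=s_j]$ |
| anchor $z_0$ | the rest of $p$ | $1/2$ | $1$ |

Elsewhere $\pi_1^s=0$. Each block has mass at most $4kN/n$, so the anchor has mass at least $p/2$. Let $Y(2)=0$, and let $Y(1)$ be $\mu_1(X)$ plus an independent uniform sign.

Informally, the optimizer saves variance by shifting mass toward the better-sampled atoms $z_j+\eta e_l$. It would offset this shift by putting negative weight on the keys, which lie on the same side. Since it cannot, it gives the keys weight zero. A small change of policy on the keys must then be matched by a constant-order change of weights on the bulk.

**Lemma 3.** There is an absolute constant $C_0$, and for each $p$ there are $\rho,c_p,N_p>0$, such that the following holds in Ex. 1. If $\min(N,kD)\ge N_p$, then with probability at least $0.97$,
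$$Q^2\le C_0n\qquad\text{and}\qquad\min_s\tfrac1n\langle W^*(\pi^s),\epsilon\rangle\le-c_p/\sqrt N .$$

**Theorem 3.** In each case below there are a distribution satisfying Asn. 1 and a finite class $\Pi$ for which the regret inequality holds with probability at least $0.9$.

(a) For $4/\sqrt n\le r\le c$: $\ \mathfrak R_n(\Pi)\le r$ and $R_\Pi(\hat\pi^{\rm bal})\ge c\sqrt r$.

(b) For $4/\sqrt n\le r\le c$: $\ \Pi$ is deterministic, $\mathfrak R_n(\Pi)\le r$, and $R_\Pi(\hat\pi^{\rm bal})\ge c\,\psi(r)$.

(c) For integers $1\le V\le cn$: $\ \Pi$ is deterministic of VC dimension at most $V$, and $R_\Pi(\hat\pi^{\rm bal})\ge c\sqrt{V\log(en/V)/n}$.

The covariate dimension is one in (a) and $O(\log n)$ in (b) and (c). These instances depend on $n$. The next one does not, so it also contradicts the asymptotic claim of [1, Cor. 7(a)].

**Theorem 4.** For every positive sequence $a_n\to0$, there are a distribution satisfying Asn. 1 with $X\in\mathbb R$ and a countable class $\Pi$ such that $\mathfrak R_n(\Pi)\le9/\sqrt n$ for all $n$, while
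$$\mathbb P\big(R_\Pi(\hat\pi^{\rm bal})\ge a_nn^{-1/4}\big)\ge0.9\quad\text{for infinitely many }n.$$

Thms. 3 and 4 also hold for the doubly robust learner of [1], even when it is given the true regression $\hat\mu=\mu$. This only removes the first term of (1), which is negligible in the proofs.

### 3.3 Learning with Stable Weights

For a rule $W:\mathcal U\to\mathbb R^n$, consider the criterion
$$\mathcal L(W)=\sup_{\pi\ne\pi'}\frac{\|W(\pi)-W(\pi')\|}{\|\pi-\pi'\|}+\sqrt n\,\sup_{\pi\in\mathcal U}\mathfrak E(W(\pi),\pi).$$
It depends only on the Gram matrices and the observed treatments. Let $W^\circ$ minimize $\mathcal L$ among rules with values in $\mathcal W$. A minimizer exists by Arzelà–Ascoli, and we choose it measurably. Let $W^\pm(\pi)$ minimize $\mathfrak E(\cdot,\pi)$ subject only to $\sum_iW_i=n$. Write $\hat\pi^\circ$ and $\hat\pi^\pm$ for the learners that use these rules in place of $W^*$.

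**Theorem 5.**

(a) $\mathbb E[\mathcal L(W^\circ)\mid X_{1:n}]\le C\log n$. For every $\Pi$,
$$\mathbb ER_\Pi(\hat\pi^\circ)\le C\log n\,\big(\sqrt{\log n}\;\mathfrak R_n(\Pi)+n^{-1/2}\big).$$

(b) $\mathbb E[\mathcal L(W^\pm)\mid X_{1:n}]\le C\sqrt{\log n}$. For every $\Pi$,
$$\mathbb ER_\Pi(\hat\pi^\pm)\le C\sqrt{\log n}\,\big(\sqrt{\log n}\;\mathfrak R_n(\Pi)+n^{-1/2}\big).$$

Part (b) is a standard ridge regression argument, included for comparison. It shows that the polynomial loss of $W^*$ comes from the nonnegativity constraint. Part (a) shows that the constraint does not make this loss necessary. One rule with values in the simplex serves all policy classes.

## 4 Conclusion

Optimizing nonnegative weights separately for each policy can turn $n^{-1/2}$ regret into $n^{-1/4}$ regret, although every individual policy is evaluated at the root-$n$ rate. Requiring the weights to vary slowly with the policy removes the polynomial loss.

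Our lower bounds are worst-case results. They use $\Lambda=I$, a fixed bandwidth, and widely separated clusters, and we have not analyzed data-driven tuning. Thm. 5(a) does not provide an efficient algorithm. Whether a nonnegative rule with its guarantee can be evaluated in polynomial time remains open.

## References

[1] N. Kallus. Balanced policy evaluation and learning. *NeurIPS*, 2018. arXiv:1705.07384.

[2] O. Leete, N. Kallus, M. Hudgens, S. Napravnik, M. Kosorok. Balanced policy evaluation and learning for right censored data. arXiv:1911.05728.

[3] T. Kitagawa, A. Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 2018.

[4] S. Athey, S. Wager. Policy learning with observational data. *Econometrica*, 2021.

[5] Y. Zhang, S. Luo, Z. Geng, Y. He. Covariate balancing value estimation for optimal individualized treatment rules. arXiv:2510.12321.

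[6] N. Kallus. Generalized optimal matching methods for causal inference. *JMLR*, 2020.

[7] D. Hirshberg, A. Maleki, J. Zubizarreta. Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

[8] D. Hirshberg, S. Wager. Augmented minimax linear estimation. *Ann. Statist.*, 2021.

[9] W. Mou, P. Ding, M. Wainwright, P. Bartlett. Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

[10] J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.

[11] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 1992.

[12] A. Naor, Y. Peres, O. Schramm, S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 2006.

[13] C. Kipnis, S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*, 1986.

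[14] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[15] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.

[16] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A Omitted Proofs

We use symmetrization, contraction, Gaussian concentration, and the Sudakov–Fernique comparison in their usual forms [14]. We also use Sudakov minoration for signs [15, Ch. 6]. If $y^1,\dots,y^M$ have pairwise Euclidean distances at least $a$ and $\|y^j\|_\infty\le b$, then for an absolute constant $L$,
$$\mathbb E\max_j\langle\xi,y^j\rangle\ge L^{-1}\min\{a\sqrt{\log M},\,a^2/b\}.\tag{2}$$

**Proof of Lemma 1.** For $f\in\mathcal H\oplus\mathbb R$ with $\|f\|\le1$, write $f_{it}=\langle f,\bar\phi_{it}\rangle$, so that $|f_{it}|\le\sqrt2$. Define
$$\Xi=\sup_{\|f\|\le1,\ b\ge0}\ \sum_{i,t}\Big(1-\frac{\delta_{T_it}}{\varphi_t(X_i)}\Big)(f_{it}-b)_+ .$$
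Only $b\le\sqrt2$ matters, and the summands are centered given $X_{1:n}$. Symmetrization and contraction for each $t$ give
$$\mathbb E[\Xi\mid X_{1:n}]\le2\alpha\sum_t\mathbb E_\xi\sup_{\|f\|\le1,\ 0\le b\le\sqrt2}\sum_i\xi_i(f_{it}-b)\le4\alpha m\sqrt{2n}.$$
Changing one $T_i$ changes $\Xi$ by at most $\sqrt2\alpha$. The Efron–Stein inequality now gives the second-moment bound.

For $\tau>0$ let
$$H_\tau(y)=\max_{0\le w\le1}(wy-\tau w^2/2)=\frac1\tau\int_0^\tau(y-b)_+\,db .$$
The first expression gives the first inequality below, and the second expression gives the second:
$$\langle f,\bar\Psi u\rangle\le\frac\tau2\|u\|^2+\sum_{i,t}H_\tau(f_{it})\le\frac\tau2\|u\|^2+\alpha\sum_iH_\tau(f_{iT_i})+\Xi .$$
We may assume $u\neq0$. Let $\mathcal B=\{W\in[0,\alpha]^n:\|W\|^2\le\alpha\|u\|^2\}$. By Lagrange duality, the infimum of the right side over $\tau$ equals $\max_{W\in\mathcal B}\langle f,\bar\Phi W\rangle+\Xi$. This holds for all $f$ in the unit ball, so $\bar\Psi u$ is within distance $\Xi$ of the compact convex set $\bar\Phi\mathcal B$. ∎

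**Proof of Thm. 1.** The Euclidean projection onto $\mathcal W$ has the form $\operatorname{proj}W=(W+a\mathbf 1)_+$. If $W\ge0$, all coordinates move in the same direction. Hence, for any $\pi\in\mathcal U$,
$$\|\operatorname{proj}W-W\|_1=\big|\textstyle\sum_iW_i-n\big|\le\|\bar\Phi W-\bar\Psi\pi\|.$$
Since $\|\phi_{it}\|\le1$, it follows that
$$n\,\mathfrak E(\operatorname{proj}W,\pi)\le\|W\|+3\|\bar\Phi W-\bar\Psi\pi\|.\tag{3}$$
Taking $W=\widetilde W(\pi)$ and using $\|\pi\|^2\le n$ gives $Q\le\sqrt{\alpha n}+3\Xi$. ∎

**Proof of Lemma 2.** The pair $(\Phi W^*(\pi),W^*(\pi))$ is the projection of $(\Psi\pi,0)$ onto a closed convex set that does not depend on $\pi$. Thus
$$\|W^*(\pi)-W^*(\pi')\|\le\|\Psi(\pi-\pi')\|.\tag{4}$$
Condition on $X_{1:n},T_{1:n}$. By symmetrization and contraction we may replace $\epsilon$ by a standard Gaussian vector $g$, losing a constant factor.

Let $\Pi^j$ be the part of $\Pi$ in the ball centered at $\pi^j$, and let $Z_j^\pm=\sup_{\Pi^j}\pm\langle g,W^*(\pi)\rangle$. Each $Z_j^\pm$ is $Q$-Lipschitz in $g$, so
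$$\mathbb E\max_{j,\pm}Z_j^\pm\le\max_{j,\pm}\mathbb EZ_j^\pm+Q\sqrt{2\log(2M)}.$$
Let $G\in\mathbb R^{nm}$ be centered Gaussian with covariance $\Psi^*\Psi$. Its coordinates have variance at most one. By (4) and Sudakov–Fernique,
$$\mathbb EZ_j^\pm\le\mathbb E\sup_{\Pi^j}\langle G,\pi-\pi^j\rangle\le\zeta n\sqrt m .$$
In the deterministic case, $\pi-\pi^j$ has at most $\zeta^2n$ nonzero entries, all $\pm1$. For any $a\ge0$, the middle expression is then at most
$$\zeta^2na+\sum_{i,t}\mathbb E(|G_{it}|-a)_+\le\zeta^2na+nme^{-a^2/2},$$
and we take $a=2\sqrt{\log(e/\zeta)}$. Finally, divide by $n$ and average over $T_{1:n}$ using Thm. 1. ∎

**Proof of Thm. 2.** Since $|\mu_t|\le1$, symmetrization and contraction give $\mathbb E\sup_\Pi|\mathrm{SAPE}-\mathrm{PAPE}|\le C(\mathfrak R_n(\Pi)+n^{-1/2})$. By (1), the learner based on any rule $W(\cdot)$ therefore satisfies
$$\mathbb ER_\Pi\le(2+\lambda)\,\mathbb E\sup_\pi\mathfrak E(W(\pi),\pi)+2\,\mathbb EZ(W,\Pi)+C(\mathfrak R_n(\Pi)+n^{-1/2}).\tag{5}$$
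For $W^*$ the first term is at most $Cn^{-1/2}$ by Thm. 1. It remains to bound $Z$.

Let $\hat r=\widehat{\mathfrak R}_n(\Pi)\le m$. If $\hat r=0$, then $\Pi$ is a single point on the sample and Lemma 2 applies with $M=1$, $\zeta=0$. Otherwise take a maximal $\zeta\sqrt n$-separated subset of $\Pi$, of size $M$. By (2) in $\mathbb R^{nm}$,
$$\min\{\zeta\sqrt{n\log M},\,\zeta^2n\}\le Ln\hat r .$$
So $\sqrt{\log M/n}\le L\hat r/\zeta$ whenever $\zeta^2>L\hat r$.

For (a), apply Lemma 2 with $\zeta^2=2L\hat r$, and then Jensen's inequality.

For (b), take $\zeta=\hat r^{1/3}\log^{-1/6}(e+1/\hat r)$ when $\hat r$ is below a small absolute constant, and use the choice from (a) otherwise. This gives the conditional bound $C(\psi(\hat r)+n^{-1/2})$. As $\psi$ increases and $\psi(r)/r$ decreases, $\psi(\hat r)\le\psi(r)(1+\hat r/r)$ for all $r>0$. Hence $\mathbb E\psi(\hat r)\le2\psi(\mathbb E\hat r)$.

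For (c), use $\zeta=0$ and Sauer's bound $\log M\le V\log(en/V)$. The same bound controls $\mathfrak R_n(\Pi)$ in (5). ∎

**Proof of Lemma 3.** By Thm. 1, choose an absolute $C_0\ge1$ with $\mathbb P(Q^2\le C_0n)\ge0.99$. Set
$$A^2=216C_0/p,\qquad\rho=\frac1{16(1+A)}.$$
Below, $O(\cdot)$ and $o(1)$ refer to $N\to\infty$ with $p$ fixed, uniformly in everything else. Note that $k\le\log_2N$ and $n\ge N$.

*Step 1: most blocks are good.* Consider the sample count at each atom of a block, and the count with $T_i=1$ at each of its bulk atoms. Call the block *regular* if all these counts are within a factor $1\pm N^{-1/8}$ of their means. There are at most $\sqrt N+4k$ counts, each with mean at least $\sqrt N$. By Chernoff's bound, a block is irregular with probability $o(1)$. By Markov's inequality, with probability at least $0.98$ we have $Q^2\le C_0n$ and at most $D/24$ irregular blocks. Fix such $X_{1:n},T_{1:n}$.

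Fix $s$ and let $W=W^*(\pi^s)$. Put $b_i=\pi_1^s(X_i)-W_i\delta_{T_i1}$ and $f=\sum_ib_i\mathcal K(X_i,\cdot)$. The KKT conditions give $\nu\in\mathbb R$ such that
$$W_i=(f(X_i)+\nu)_+\quad\text{whenever }T_i=1.\tag{6}$$
Let $f_j$ be the part of the sum $f$ coming from block $j$. We have $\sum_i|b_i|\le2n$, and kernel values between a block and the rest of the support are at most $e^{-(n-2)^2/2}$. Therefore $f=f_j+o(1)$ on block $j$, and
$$\sum_j\Big(\|f_j\|^2+\sum_{i\in\text{block }j}W_i^2\Big)\le Q^2+o(1)\le9C_0kDN/p .$$
At most $D/24$ terms of this sum exceed $A^2kN$. Call a block *good for $s$* if it is regular and its term is at most $A^2kN$.

*Step 2: equations for a good block.* Translate so that $z_j=0$, and let $v=s_j$. Put
$$h=f_j(0)+\nu,\qquad\gamma=\eta\nabla f_j(0).$$
By the reproducing property, the value and the first and second unit directional derivatives of $f_j$ are bounded by $\|f_j\|$, $\|f_j\|$, and $\sqrt3\|f_j\|$. So $\|\gamma\|\le A\sqrt k$, and on the block
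$$|f(x)+\nu-h-\sqrt N\,\gamma^\top x|\le A\sqrt{kN}\,\|x\|^2+o(1).\tag{7}$$
Let $w_l^\pm$ be the common weight of the observations with $T_i=1$ at $\pm\eta e_l$. There are at least $N/5$ of these at each atom, so $w_l^\pm\le3A\sqrt k$. By (6) and (7),
$$w_l^\pm=(h\pm\gamma_l)_++o(1).\tag{8}$$
Next, $\nabla f_j(0)=\sum_{i\in\text{block}}b_iX_ie^{-\|X_i\|^2/2}$. Inserting the counts of a regular block gives
$$\gamma_l=\tfrac14w_l^--\tfrac34w_l^++\rho\sigma v_l-\kappa_l+o(1).\tag{9}$$
Here $\sigma=e^{-\rho^2\|v\|^2/(2k)}\in[0.99,1]$, and $\kappa_l=\eta\sum W_iX_{il}e^{-\|X_i\|^2/2}$, summed over the block's key observations with $T_i=1$.

Let $U$ be the total weight of those observations. Then $\kappa_l\ge\rho U/(2\sqrt{kN})\ge0$. Equation (9) gives $\kappa_l=O(\sqrt k)$, so $U=O(k\sqrt N)$.

Put $S_l=\frac34w_l^++\frac14w_l^-$. Expanding $f_j(0)$ in the same way gives $f_j(0)/(kN)=2-\frac1k\sum_lS_l+o(1)$. Also $|f_j(0)|\le A\sqrt{kN}$, and (8) gives $2h\le4S_l+o(1)$. Therefore
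$$\tfrac1k\textstyle\sum_lS_l=2+o(1),\qquad h\le4+o(1).\tag{10}$$

*Step 3: the keys are discarded.* We have $\frac14w_l^--\frac34w_l^+=-\frac12S_l+\frac38(w_l^--w_l^+)$. So (8) and (9) imply
$$\gamma_l\le-\tfrac12S_l+\tfrac34(-\gamma_l)_++2\rho+o(1).$$
For either sign of $\gamma_l$, this yields $\gamma_l\le-\frac27S_l+2\rho+o(1)$. At any key $x=\rho v'/\sqrt k$, (7) and (10) now give
$$f(x)+\nu\le5+\rho\sqrt{kN}\,\big(-\tfrac47+4\rho+4A\rho+o(1)\big).$$
Since $4\rho+4A\rho=1/4$, this is negative for large $N$. By (6), $U=0$, and so every $\kappa_l=0$.

*Step 4: the bulk weights record the selected key.* The function
$$\chi(y)=y+\tfrac34(h+y)_+-\tfrac14(h-y)_+$$
has slope at least one and vanishes at $-h_+/4$. By (8) and (9), $\chi(\gamma_l)=\rho\sigma v_l+o(1)$. Hence $|\gamma_l|\le h_+/4+1/8+o(1)$, and $S_l\le\frac54h_++\frac18+o(1)$.

With (10), this gives $3/2-o(1)\le h\le4+o(1)$. For large $N$ it follows that $h\pm\gamma_l>0$ and $w_l^\pm\le6$. Substituting $\gamma_l=(w_l^+-w_l^-)/2+o(1)$ into (9) gives
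$$5w_l^+-3w_l^-=4\rho\sigma v_l+o(1).\tag{11}$$

*Step 5: the weights fit the noise.* Suppose $s$ and $s'$ differ in position $(j,l)$ and block $j$ is good for both. The left side of (11) then differs between them by at least $3\rho$. So one of $w_l^\pm$ differs by at least $3\rho/8$.

By the Gilbert–Varshamov bound, there are at least $e^{kD/8}$ strings at pairwise Hamming distance at least $kD/4$. For any two of them, all but $3D/24$ blocks are good for both, which leaves at least $kD/8$ differing positions. The vectors $(\delta_{T_i1}\min\{W_i^*(\pi^s),6\})_i$ thus have pairwise squared distances at least
$$(kD/8)(N/5)(3\rho/8)^2.$$
Let $F=\max_s\langle W^*(\pi^s),-\epsilon\rangle$. Contraction, applied to the truncation, and (2) give, for large $N$ and an absolute $c'>0$,
$$\mathbb E_\epsilon F\ge c'\rho\,kD\sqrt N=2c_p\,n/\sqrt N,\qquad c_p:=c'\rho p/16 .$$
By Efron–Stein, $\operatorname{Var}_\epsilon F\le2Q^2\le2C_0n$. Chebyshev's inequality bounds $\mathbb P_\epsilon(F<c_pn/\sqrt N)$ by $C_0/(4c_p^2kD)$, which is at most $0.01$ for large $kD$. ∎

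**Proof of Thm. 3.** Use Ex. 1 with $p=1$. Let $\mu_1=\beta\mathcal K(z_0,\cdot)$, where $\beta=c_1/(2\sqrt N)$. Let $\Pi$ consist of all $\pi^s$ and the policy $\pi^0$ that always assigns treatment 2. Then $\pi^0$ has policy effect zero, $\mathrm{PAPE}(\pi^s)\ge\beta/2$, and $\mathrm{SAPE}(\pi^s)\le\beta$.

By (1), Lemma 3, and Chebyshev's inequality for $\pi^0$, with probability at least $0.9$,
$$\min_s\mathcal J(\pi^s)\le-\beta+Cn^{-1/2},\qquad\mathcal J(\pi^0)\ge-Cn^{-1/2}.$$
Since $\beta\sqrt n=c_1\sqrt{2kD}$, for large $kD$ the learner selects some $\pi^s$. Its regret is at least $c_1/(4\sqrt N)$.

We next bound the complexity of $\Pi$. Each key has expected count $q=\sqrt{kN}/\theta\ge k$. By the binomial moment generating function, the largest key count in a block has expectation at most $k\log2+(e-1)q\le3q$. The sub-Gaussian maximal inequality then bounds the expected largest absolute sum of signs over a key of that block by $C\sqrt{kq}$. The bulk and anchor together contribute a single sum. Thus
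$$\mathfrak R_n(\Pi)\le2n^{-1/2}+C\theta D\sqrt{kq}/n\le2n^{-1/2}+C\theta^{1/2}k^{-1/4}N^{-3/4}.$$
With $C'$ a large constant, choose the parameters as follows.

- For (a), take $k=1$, $\theta=\eta$, and $N\in[N',2N']$ with $N'=C'/r$.
- For (b), take $k=\lfloor\frac14\log_2(1/r)\rfloor$, $\theta=1$, and $N\in[N',2N']$ with $N'=C'r^{-4/3}k^{-1/3}$.
- For (c), take $k=\lfloor\frac14\log_2(n/V)\rfloor$, $\theta=1$, and $D=V$.

In (a) and (b), $D=\lfloor n/(8kN')\rfloor$ gives such an $N$, and $\mathfrak R_n(\Pi)\le r$. In (c), a shattered set contains at most one key per block, and it is a singleton if it contains a bulk atom or the anchor. So the VC dimension is at most $V$.

For small enough $c$, in all three cases $2^k\le\sqrt N$ and both $N$ and $kD$ exceed the required constants. In each case $N^{-1/2}$ has the claimed order. ∎

**Proof of Thm. 4.** For $\ell\ge1$, take a copy of Ex. 1 with
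$$k=1,\quad p_\ell=2^{-\ell},\quad D_\ell=N_\ell,\quad\theta_\ell=N_\ell^{-1/2},\quad n_\ell=8N_\ell^2/p_\ell .$$
Place the copies successively along $\mathbb R$ with the required gaps. Let $\Pi_\ell$ be the policies of copy $\ell$, let $z_0^\ell$ be its anchor, and let $\beta_\ell=c_{p_\ell}/(2\sqrt{N_\ell})$. Set
$$\Pi=\{\pi^0\}\cup\textstyle\bigcup_\ell\Pi_\ell,\qquad\mu_1=\sum_\ell\beta_\ell\mathcal K(z_0^\ell,\cdot).$$
The product $\beta_\ell n_\ell^{1/4}$ depends only on $\ell$. We can therefore choose increasing integers $N_\ell\ge N_{p_\ell}$ so large that:

- $\beta_\ell\le2^{-\ell}$ and $\beta_\ell$ decreases;
- $\theta_{\ell+1}\le1/n_\ell$;
- $\beta_\ell\ge\ell\sqrt{\log n_\ell/n_\ell}$ and $p_\ell\beta_\ell/2\ge a_{n_\ell}n_\ell^{-1/4}$.

In particular, $\|\mu\|\le1$. Copy $\ell$ has $2N_\ell$ keys, each of probability $p_\ell/(8N_\ell)$. For every $n$,
$$\mathfrak R_n(\Pi)\le2\sum_\ell\Big(\sqrt{\frac{p_\ell}n}+2N_\ell\theta_\ell\sqrt{\frac{p_\ell}{8N_\ell n}}\Big)\le\frac9{\sqrt n}.$$

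Now take $n=n_\ell$. At most $n$ copies meet the sample, and policies of the other copies agree with $\pi^0$ on it. So $\Pi'=\{\pi^0\}\cup\bigcup_{\ell'>\ell}\Pi_{\ell'}$ is covered by $n+1$ balls with $\zeta=\sqrt2/n$. All policies have $\mathrm{SAPE}\ge0$. Those in $\Pi_\ell$ have $\mathrm{SAPE}\le\beta_\ell+e^{-(n-2)^2/2}$.

By (1), Lemmas 2 and 3, and Markov's inequality, with probability at least $0.9$,
$$\inf_{\Pi'}\mathcal J\ge-C\sqrt{\log n/n},\qquad\min_{\Pi_\ell}\mathcal J\le-\beta_\ell+Cn^{-1/2}.$$
For large $\ell$, the learner thus selects from some $\Pi_{\ell'}$ with $\ell'\le\ell$. Its regret is at least $p_\ell\beta_\ell/2\ge a_nn^{-1/4}$. ∎

**Proof of Thm. 5.** For a standard Gaussian $g\in\mathbb R^{nm}$, contraction gives $\mathbb E\sup_\Pi\langle g,\pi\rangle\le C\sqrt{\log n}\;n\widehat{\mathfrak R}_n(\Pi)$. Replacing $\epsilon$ by a Gaussian vector as in Lemma 2 and applying Sudakov–Fernique, we get for any rule
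$$\mathbb E[Z(W,\Pi)\mid X_{1:n},T_{1:n}]\le C\mathcal L(W)\big(\sqrt{\log n}\;\widehat{\mathfrak R}_n(\Pi)+n^{-1/2}\big).$$
By (5), it suffices to prove the two bounds on $\mathcal L$.

*Part (a), Step 1: reduction to a Markov chain.* Fix the sample. Let $\mathcal N$ be a maximal $1$-separated subset of $\mathcal U$, and let $J=\lceil\log_2n\rceil$. For $x\in\mathcal N$ define
$$\mathcal C(x)=\{W\in[0,\alpha(J+1)]^n:\ \|\bar\Phi W-\bar\Psi x\|\le(J+1)\Xi\}.$$
These sets are compact and convex, and they are nonempty by Lemma 1. We claim that there is an $L_n$-Lipschitz selection $W(x)\in\mathcal C(x)$, with $L_n=C(J+1)$.

By the minimax theorem, it suffices to find, for each probability distribution $\omega$ on pairs of distinct points of $\mathcal N$, a selection with
$$\mathbb E_\omega\|W(x)-W(y)\|^2\le L_n^2\,\mathbb E_\omega\|x-y\|^2.\tag{12}$$
We may take $\omega$ symmetric. Let $(x_j)_{j\in\mathbb Z}$ be the stationary reversible chain with $(x_0,x_1)\sim\omega$, and let $P$ be its transition operator. Put $d^2=\mathbb E\|x_1-x_0\|^2\ge1$. For a vector-valued function $g$ on the states, define
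$$\mathcal D(g)=\mathbb E\|g(x_1)-g(x_0)\|^2=\mathbb E\langle g(x_0),2(I-P)g(x_0)\rangle .$$

*Step 2: two estimates for the chain.* The variables $M_j^\pm=g(x_{j\pm1})-Pg(x_j)$ are forward and backward martingale differences. Their second moments are at most $\mathcal D(g)$.

First, $M_j^+-M_j^-=g(x_{j+1})-g(x_{j-1})$. Summing over each parity of $j$ and applying Doob's inequality gives, for real-valued $g$ and any integer interval $B$,
$$\mathbb E\big(\max_{j\in B}g(x_j)-\min_{j\in B}g(x_j)\big)^2\le C|B|\,\mathcal D(g).\tag{13}$$

Second,
$$2(I-P)g(x_j)=M_j^++M_j^--\big[g(x_{j+1})-2g(x_j)+g(x_{j-1})\big].$$
The bracket telescopes, so the sum over $j\in B$ has $L^2$ norm at most $4\sqrt{|B|\mathcal D(g)}$. Now let $F$ be any bounded vector-valued function of the path, and take $g(x)=\frac1{|B|}\sum_{j\in B}\mathbb E[F\mid x_j=x]$. Then
$$\mathcal D(g)=\frac1{|B|}\mathbb E\Big\langle F,\sum_{j\in B}2(I-P)g(x_j)\Big\rangle .$$
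By Cauchy–Schwarz,
$$\mathcal D(g)\le16\,\mathbb E\|F\|^2/|B|.\tag{14}$$

*Step 3: a nonnegative decomposition of the path.* For each dyadic subinterval $B$ of $\{0,\dots,2^J-1\}$, let $b_B=\min_{j\in B}x_j$, taken coordinatewise. Put $u_B=b_B-b_{B'}$, where $B'$ is the parent of $B$. For the whole interval put $u_B=b_B$. Then
$$u_B\in[0,1]^{nm},\qquad x_j=\sum_{B\ni j}u_B,\qquad\mathbb E\|u_B\|^2\le C|B|d^2 .$$
The last bound follows by applying (13) to each coordinate on $B'$. For the whole interval it follows from $\|u_B\|^2\le n\le2^Jd^2$.

Let $F_B=\widetilde W(u_B)$ be given by Lemma 1. Each $j$ lies in $J+1$ intervals, so $\sum_{B\ni j}F_B\in\mathcal C(x_j)$. Define
$$W(x)=2^{-J}\sum_{j=0}^{2^J-1}\mathbb E\Big[\sum_{B\ni j}F_B\ \Big|\ x_j=x\Big].$$
At states of probability zero, use $\widetilde W(x)$ instead. By convexity, $W(x)\in\mathcal C(x)$.

On the support of the chain, $W=\sum_B2^{-J}|B|\,g_B$, where $g_B(x)=\frac1{|B|}\sum_{j\in B}\mathbb E[F_B\mid x_j=x]$. By (14) and Lemma 1,
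$$\mathcal D(g_B)\le16\alpha\,\mathbb E\|u_B\|^2/|B|\le Cd^2.$$
The coefficients $2^{-J}|B|$ sum to $J+1$, and $\sqrt{\mathcal D}$ is a seminorm. So $\mathcal D(W)\le C(J+1)^2d^2$, which is (12). This proves the claim.

*Step 4: extension.* By Kirszbraun's theorem, the Lipschitz selection extends to an $L_n$-Lipschitz map $\mathcal U\to\mathbb R^n$. Composing with $\operatorname{proj}$ gives an $L_n$-Lipschitz rule with values in $\mathcal W$.

At points of $\mathcal N$, (3) gives $n\mathfrak E\le(J+1)(\alpha\sqrt n+3\Xi)$. Every policy is within distance one of $\mathcal N$. Moving that far changes $n\mathfrak E$ by at most $\sqrt{nm}+(\sqrt n+1)L_n$. Hence
$$\mathcal L(W^\circ)\le C(1+\Xi/\sqrt n)\log n,$$
and Lemma 1 completes (a).

*Part (b).* Work in the span of the $\bar\phi_{it}$, which has dimension at most $nm$. Let $\Gamma=\bar\Phi\bar\Phi^*$, $a=16\log(n^2m)$, and $\Sigma=\mathbb E[\Gamma\mid X_{1:n}]+aI$. By overlap, $\Sigma\succeq\alpha^{-1}\bar\Psi\bar\Psi^*$.

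We use the matrix Chernoff bound [16]. In dimension $d'$, a sum of independent positive semidefinite matrices of norm at most $R$, with total mean $I$, fails to dominate $I/2$ with probability at most $d'e^{-1/(8R)}$. Apply it to $\Sigma^{-1/2}(\Gamma+aI)\Sigma^{-1/2}$ with $R=2/a$, splitting the deterministic term into small pieces. With conditional probability at least $1-1/n$, we get $\bar\Psi\bar\Psi^*\preceq2\alpha(\Gamma+aI)$. On this event, for $u=\pi-\pi'$,
$$\min_W\big\{\|W\|^2+a^{-1}\|\bar\Phi W-\bar\Psi u\|^2\big\}=\langle\bar\Psi u,(\Gamma+aI)^{-1}\bar\Psi u\rangle\le2\alpha\|u\|^2 .$$
The entries of $u$ sum to zero. So centering the minimizer gives a vector $W$ with $\sum_iW_i=0$ and
$$\|W\|^2+\|\Phi W-\Psi u\|^2\le8\alpha a\|u\|^2.$$
The difference $W^\pm(\pi)-W^\pm(\pi')$ minimizes the left side over vectors summing to zero. Thus $W^\pm$ is $\sqrt{8\alpha a}$-Lipschitz on this event. It is always $\sqrt{nm}$-Lipschitz, by the argument for (4). Finally, $n\mathfrak E(W^\pm(\pi),\pi)\le Q$, and Thm. 1 completes (b). ∎
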